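# Integrative linear discriminant analysis with exact minimax error and a sharp threshold for improvement

Claude

*Autonomous unpublished manuscript*

## Summary

Li & Li (2018) proved that a discriminant rule using several data types outperforms any rule using one type, provided that the Bayes direction is so sparse that the Bayes error is asymptotically attained. We determine what can be guaranteed without that proviso. For normal classes with a weakly sparse Bayes direction and an unknown covariance matrix restricted only through its diagonal, we find the asymptotic minimax error in closed form, including its constant. The formula holds whether or not the Bayes error is attainable, and a convex procedure achieves it adaptively. It gives a sharp threshold for integration: on one side our rule beats the best single-type Bayes rule, and on the other no classifier can be guaranteed to do so.

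*Some key words*: Bayes error; Gaussian comparison inequality; High-dimensional classification; Integrative analysis; Minimax constant; Weak sparsity.

## 1. Introduction

Studies in genomics and neuroimaging often record several types of measurement on each subject. An additional type cannot raise the Bayes error, but it brings parameters that must be estimated. When the Bayes error falls is a population question and is well understood (Li & Li, 2018, Proposition 1; Chowdhury et al., 2026). We ask when a classifier trained on $n$ observations can realize the gain.

Li & Li (2018) gave a sufficient condition. Suppose that there are $M$ types and $d$ variables in all, and let $\Delta_d$ and $\Delta_p$ be the squared Mahalanobis distances for all types and for the best single type. Their Theorem 1 bounds the relative excess error of a regularized rule by a multiple of

$$
M\Big(\frac{\Delta_d\log d}{n}\Big)^{1/2}\|\beta^*\|_{1,G}+M\Big(\frac{\log d}{n}\Big)^{1/2}\|\beta^*\|_{1,G}^2, \tag{1}
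$$

where $\|\beta^*\|_{1,G}$ is a sparse group norm of the Bayes direction and (1) is assumed to vanish. Their Theorem 2 deduces that integration helps if $\Delta_d-\Delta_p$ stays away from zero. For fixed $M$ and $\Delta_d$, the norm must therefore be $o\{(n/\log d)^{1/4}\}$.

The same fourth-root restriction occurs in the weak sparsity bounds of Cai & Liu (2011) and Gaynanova (2020). Optimal rates, without constants, are known for exactly sparse directions under eigenvalue conditions (Cai & Zhang, 2019; Fang et al., 2023) and for latent factor models (Bing & Wegkamp, 2023). Outside classification, Donoho & Johnstone (1994) found exact minimax constants over $\ell_1$-balls for independent normal means. For regression with a normal design of arbitrary covariance, Zhou et al. (2021) obtained prediction bounds free of the fourth-root restriction. None of these results identifies the minimax classification error under weak sparsity, or the point at which the guarantee for integration fails.

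This article settles both questions. Let $L$ bound a rescaled sparse group norm of $\beta^*$. For illustration, take equal class sizes, fixed $M$, $\Delta_d$ and $\Delta_p$, $d\geqslant n^{1+c}$ for some $c>0$, and $\log d=o(n)$. Suppose that $L\{2\log(d/n)/n\}^{1/2}\to\kappa\in(0,\infty)$. We show that the minimax error tends to $\Phi(-x^{1/2}/2)$, where

$$
\Delta_d-x=\kappa(4+x)^{1/2},
$$

and $x=0$ if this equation has no positive root. Improvement is guaranteed if

$$
\Delta_d-\Delta_p>\kappa(4+\Delta_p)^{1/2}.
$$

If the inequality is reversed and $\Delta_p\geqslant\min(4,\Delta_d/2)$, then no classifier, linear or not, can guarantee it. Thus the admissible norm grows from a fourth root to a square root of the sample size, with a constant that cannot be increased. The general theorems also cover unequal class sizes, diverging distances and vanishing $\kappa$. We consider normal classes and complete data throughout. Proofs are in the Supplementary material, which follows § 4.

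## 2. Methodology

### 2·1. *Bayes error and attained distance*

Let $\mathrm{pr}(Y=0)=\mathrm{pr}(Y=1)=1/2$ and $X\mid Y=y\sim N(\mu_y,\Sigma)$, with $\Sigma=(\sigma_{ij})$ positive definite. The vector $X$ comprises $M$ types with $p$ variables each, so $d=Mp$. Put

$$
\delta=\mu_0-\mu_1,\qquad \mu=(\mu_0+\mu_1)/2,\qquad \beta^*=\Sigma^{-1}\delta,\qquad \Delta=\Delta_d=\delta^{\mathrm T}\Sigma^{-1}\delta .
$$

Let $\Delta_p$ be the largest of the $M$ distances computed in the same way from one type. The Bayes error is $R_d^*=\Phi(-\Delta^{1/2}/2)$. Every single-type rule has error at least $R_p^*=\Phi(-\Delta_p^{1/2}/2)$.

We observe $n_y$ independent vectors from class $y$, and write $n=n_0+n_1$ and $q=n^2/(n_0n_1)\geqslant4$. For any trained classifier, let $R_n$ be its error conditional on the training data. Its attained distance is

$$
D_n=4\big[\max\{-\Phi^{-1}(R_n),0\}\big]^2\in[0,\Delta],
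$$

so that $R_n=\Phi(-D_n^{1/2}/2)$ whenever $R_n\leqslant1/2$. Let $\phi$ be the standard normal density. Integrating the inequalities $u\leqslant\phi(u)/\Phi(-u)\leqslant u+1$ $(u\geqslant0)$ gives

$$
\frac{x'-x}{8}\leqslant\log\frac{\Phi(-x^{1/2}/2)}{\Phi(-x'^{1/2}/2)}\leqslant\Big(\frac18+\frac1{2x'^{1/2}}\Big)(x'-x)\qquad(0\leqslant x<x'). \tag{2}
$$

Hence $\Delta-D_n$ measures the relative error on a logarithmic scale.

### 2·2. *Self-calibrated integrative discriminant analysis*

Let $S_j=\{j_1,\ldots,j_M\}$ index the $j$th variable across types. For $\alpha\in[0,1]$, the norm of Li & Li (2018) and our rescaling of it are

$$
\|b\|_{1,G}=\sum_{j=1}^p\big\{(1-\alpha)\|b_{S_j}\|_1+\alpha\|b_{S_j}\|_2\big\},\qquad \|b\|=\omega\|b\|_{1,G},
$$

where $\omega=(1-\alpha+\alpha M^{-1/2})^{-1}\in[1,M^{1/2}]$. Then $\|b\|\geqslant\|b\|_1$, with equality if $\alpha=0$ or if $b$ is constant within each $S_j$.

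Let $\hat\delta$ be the difference of the sample means, and $\hat\Sigma$ the pooled covariance matrix with divisor $n$. For $k\geqslant1$, put $t_k=\{2\log(1+d/k)\}^{1/2}$ and solve

$$
\underset{b\in\mathbb R^d}{\text{minimize}}\ \ \hat\rho(b)+n^{-1/2}t_k\|b\|,\qquad \hat\rho(b)=\big\{b^{\mathrm T}\hat\Sigma b+(1-\hat\delta^{\mathrm T}b)^2/q\big\}^{1/2}. \tag{3}
$$

This applies the square-root device of Belloni et al. (2011) to the least squares form of discriminant analysis (Mai et al., 2012).

As the equivalences of Mai & Zou (2013) suggest, (3) is a way of tuning the estimator of Li & Li (2018). If a solution has $\hat b\neq0$ and $\hat\rho(\hat b)>0$, its stationarity condition gives $0<\hat\delta^{\mathrm T}\hat b<1$. The same condition shows that $\hat\beta=q\hat b/(1-\hat\delta^{\mathrm T}\hat b)$ minimizes $\beta^{\mathrm T}\hat\Sigma\beta/2-\hat\delta^{\mathrm T}\beta+\lambda_n\|\beta\|_{1,G}$ with $\lambda_n=\omega t_k\{(q+\hat\beta^{\mathrm T}\hat\Sigma\hat\beta)/n\}^{1/2}$.

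## 3. Estimation

Problem (3) is a second-order cone programme. We reserve a small part of the data to choose $k$ and the cut-off.

*Algorithm* 1. The self-calibrated integrative classifier.

1. Set aside $v=\lceil\{n\log(nd)\}^{1/2}\rceil$ observations from each class. Let $\tilde\mu$, $\tilde\delta$ and $\tilde\Sigma$ be their overall mean, mean difference and pooled covariance matrix.
2. Let $n'$ and $q'$ be the values of $n$ and $q$ for the remaining observations. Using those observations, compute a solution $\hat b_k$ of (3) for each $k\in\{1,2,4,\ldots\}$ with $k\leqslant n$.
3. Among these solutions, let $\hat b$ minimize $\tilde\rho(b)^2=b^{\mathrm T}\tilde\Sigma b+(1-\tilde\delta^{\mathrm T}b)^2/q'$.
4. Assign $x$ to class 0 when $\hat b^{\mathrm T}(x-\tilde\mu)\geqslant0$, and to class 1 otherwise.

The algorithm solves $O(\log n)$ convex problems and uses neither $\Delta$ nor $\|\beta^*\|$.

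## 4. Theory

We first give a finite-sample bound, then the minimax error, and finally the threshold for improvement.

*Condition* 1. The variances satisfy $\max_j\sigma_{jj}\leqslant1$.

*Condition* 2. For a constant $c_0$, we have $\Delta\geqslant c_0^{-1}$ and $q\leqslant c_0$.

These are the first two conditions and the class balance assumption of Li & Li (2018), with the units chosen to make the variance bound one. They place no restriction on the correlations. Our results involve the strictly decreasing function

$$
\Lambda(x)=\frac{\Delta-x}{(q+x)^{1/2}}\qquad(0\leqslant x\leqslant\Delta).
$$

**Theorem 1.** *Assume Conditions 1 and 2. There are positive constants $c$ and $C$, depending only on $c_0$, with the following property. Let $\log(nd)\leqslant cn$, $1\leqslant k\leqslant cn$ and $1\leqslant z\leqslant\log(nd)$. Put $\kappa_k=n^{-1/2}t_k\|\beta^*\|$ and $\tau=(z/n)^{1/2}+k/n$. Then, with probability at least $1-Ce^{-z}$, Algorithm 1 satisfies*

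$$
\Lambda(D_n)^{1/2}\leqslant(1+Cv/n)\,\kappa_k^{1/2}+C\big\{(\Delta^{1/2}+\kappa_k)\tau\big\}^{1/2}.
$$

**Corollary 1.** *Under the conditions of Theorem 1, with probability at least $1-Ce^{-z}$,*

$$
\log(R_n/R_d^*)\leqslant C\omega\|\beta^*\|_{1,G}\big\{\Delta(z+\log d)/n\big\}^{1/2}.
$$

With $z=\log d$, the corollary removes the second term of (1) and divides the first by at least $M^{1/2}$. It does not require the bound to be small. The proofs of these two results use only that $\|\cdot\|$ is a norm dominating $\|\cdot\|_1$, so they also cover types with different sets of variables.

The leading constant in Theorem 1 is one, and we next show that it is optimal. Let $\Theta=\Theta(L,\Delta)$ be the set of $(\mu_0,\mu_1,\Sigma)$ that satisfy Condition 1, $\|\beta^*\|\leqslant L$ and $\delta^{\mathrm T}\Sigma^{-1}\delta=\Delta$. All of $L,\Delta,M,p,\alpha$ and $q$ may vary as $n\to\infty$. Define

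$$
k_n=L(n/\Delta)^{1/2},\qquad t=t_{k_n},\qquad \kappa=n^{-1/2}Lt,
$$

$$
x_n=\max\Big[\big\{(q+\Delta+\kappa^2/4)^{1/2}-\kappa/2\big\}^2-q,\ 0\Big]. \tag{4}
$$

Thus $\Lambda(x_n)=\kappa$ if $\kappa\leqslant\Lambda(0)$, and $x_n=0$ otherwise.

*Condition* 3. We have $\Delta=o(L^2)$, $t\to\infty$ and $\kappa=O(\Delta^{1/2})$.

*Condition* 4. We have $\Delta=o(n)$ and $\log\{M(1+\kappa\Delta^{1/2})\log n\}=o(t^2)$.

Condition 1 forces $\Delta\leqslant\|\beta^*\|_1^2$, so the first part of Condition 3 lets the signal spread over a growing number of variables. The second makes the problem high-dimensional. The third allows $\Delta-x_n$ to be as large as a fixed fraction of $\Delta$. Condition 4 is needed only for lower bounds. Given Condition 3, it holds, for example, when $d\geqslant n^{1+c}$ and both $M$ and $\Delta$ are $n^{o(1)}$.

**Theorem 2.** *Assume Conditions 2 and 3, and fix $0<\epsilon<1$.*

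(i) *Algorithm 1 satisfies*
$$
\sup_\Theta\mathrm{pr}\{\Delta-D_n\geqslant(1+\epsilon)(\Delta-x_n)\}\to0 .
$$

(ii) *If Condition 4 also holds, then*
$$
\inf\sup_\Theta\mathrm{pr}\{\Delta-D_n\geqslant(1-\epsilon)(\Delta-x_n)\}\to1,
$$
*where the infimum is over all classifiers, including randomized ones and those that know $L$ and $\Delta$.*

For bounded $\Delta$, the minimax error is therefore $\Phi(-x_n^{1/2}/2)+o(1)$. The theorem is also exact when the excess error vanishes.

**Corollary 2.** *Under Conditions 2–4, some classifier has $R_n/R_d^*\to1$ in probability, uniformly over $\Theta$, if and only if $\kappa\Delta^{1/2}\to0$. In that case both parts of Theorem 2 hold with $\Delta-D_n$ replaced by $R_n/R_d^*-1$ and $\Delta-x_n$ replaced by*

$$
\frac{\phi(\Delta^{1/2}/2)}{4\Delta^{1/2}\,\Phi(-\Delta^{1/2}/2)}\;L\Big\{\frac{2(q+\Delta)\log(1+d/k_n)}{n}\Big\}^{1/2}.
$$

Formula (4) does not involve $\alpha$, and the class $\Theta$ is largest when $\alpha=0$. The elementwise penalty is thus asymptotically minimax over each of these sparse group balls. In this regime, a worst-case advantage for grouping requires assumptions beyond Condition 1.

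We now turn to the benefit of integration. Let $\Theta_a$ be the subset of $\Theta$ on which $\Delta_p=a$, where $a$ may vary with $n$.

**Theorem 3.** *Assume Conditions 2 and 3. Let $M\geqslant2$ and $\Delta-a\geqslant c_1$ for a constant $c_1>0$.*

(i) *If*
$$
\liminf_{n\to\infty}\frac{\Delta-a}{\kappa(q+a)^{1/2}}>1,
$$
*then there is a constant $c>0$ such that Algorithm 1 satisfies $R_n/R_p^*\leqslant e^{-c}$ with probability tending to one, uniformly over $\Theta_a$.*

(ii) *Suppose that Condition 4 holds and $a\geqslant\min(q,\Delta/2)$. If*
$$
\limsup_{n\to\infty}\frac{\Delta-a}{\kappa(q+a)^{1/2}}<1,
$$
*then $\inf\sup_{\Theta_a}\mathrm{pr}(R_n/R_p^*\geqslant1-\epsilon)\to1$ for every $\epsilon>0$, the infimum being over all classifiers. When $\alpha=0$, this remains true on a subset of $\Theta_a$ where one fixed rule, using a single variable, attains $R_p^*$.*

Since $R_p^*$ bounds the error of every single-type rule from below, part (i) gives the conclusion of Theorem 2 of Li & Li (2018). It does so even on classes where no method approaches the Bayes error uniformly. Part (ii) shows that the constant is sharp. We do not treat the boundary case, and we claim no converse when $a<\min(q,\Delta/2)$.

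For example, take equal class sizes, $\Delta_d=12$ and $\Delta_p=5$, so that $R_d^*\approx4{\cdot}2\%$ and $R_p^*\approx13{\cdot}2\%$. The threshold is $\kappa=7/3$, and at $\kappa=1$ the limiting minimax error is about $7{\cdot}3\%$. The requirement that (1) vanish excludes every positive limit of $\kappa$.

## Supplementary material

### S1. *Tools*

The constants $c$ and $C$ may change from line to line. We use four published results.

(a) If $h$ is a standard normal vector and $f$ is 1-Lipschitz, then each of $f(h)-Ef(h)$ and $Ef(h)-f(h)$ is at least $u\geqslant0$ with probability at most $e^{-u^2/2}$ (Boucheron et al., 2013, Theorem 5.6).

(b) A centred normal vector $Z$ satisfies $\mathrm{pr}(\max_j|Z_j|\leqslant u)\geqslant\prod_j\mathrm{pr}(|Z_j|\leqslant u)$ (Šidák, 1967).

(c) For $N\geqslant l$, all singular values of an $N\times l$ standard normal matrix lie within $l^{1/2}+u$ of $N^{1/2}$ with probability at least $1-2e^{-u^2/2}$ (Davidson & Szarek, 2001, Theorem II.13).

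(d) Let $G$, $g$ and $h$ have independent standard normal entries, let $\mathcal W$ and $\mathcal U$ be compact, and let $\psi$ be continuous. Put

$$
P=\min_{w\in\mathcal W}\max_{u\in\mathcal U}\{u^{\mathrm T}Gw+\psi(w,u)\},\qquad
P'=\min_{w\in\mathcal W}\max_{u\in\mathcal U}\{\|w\|_2g^{\mathrm T}u+\|u\|_2h^{\mathrm T}w+\psi(w,u)\}.
$$

Then $\mathrm{pr}(P<x)\leqslant2\,\mathrm{pr}(P'\leqslant x)$ for all $x$. If both sets are convex and $\psi$ is convex-concave, then also $\mathrm{pr}(P>x)\leqslant2\,\mathrm{pr}(P'\geqslant x)$. This is the convex form of Gordon's inequality (Thrampoulidis et al., 2015; Miolane & Montanari, 2021).

We also need to control the effect of an inexact cut-off.

**Lemma S1.** *For $u\geqslant0$ and $|\eta|<1$, we have $\{\Phi(-u-\eta)+\Phi(-u+\eta)\}/2\leqslant\Phi\{-u(1-\eta^2)^{1/2}\}$.*

*Proof.* The right side minus the left side vanishes at $u=0$ and as $u\to\infty$. Its derivative has the sign of

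$$
\log\cosh(\eta u)-\eta^2u^2/2-\eta^2/2-\tfrac12\log(1-\eta^2),
$$

which is nonincreasing in $u$. The difference therefore first increases and then decreases, so it is nonnegative. $\square$

### S2. *The solution of* (3)

Define

$$
\rho(b)^2=b^{\mathrm T}\Sigma b+(1-\delta^{\mathrm T}b)^2/q,\qquad b^\circ=\beta^*/(q+\Delta),\qquad \sigma^2=1/(q+\Delta).
$$

Completing the square gives

$$
\rho(b)^2=\sigma^2+r(b)^2,\qquad r(b)^2=(b-b^\circ)^{\mathrm T}(\Sigma+\delta\delta^{\mathrm T}/q)(b-b^\circ).
$$

Put $T(b)=r(b)^2/\rho(b)=\rho(b)-\sigma^2/\rho(b)$, and let

$$
\lambda=n^{-1/2}t_k,\qquad K=\lambda\|b^\circ\|,\qquad H=2(\sigma+K).
$$

**Proposition S1.** *Assume Condition 1. There are absolute constants $c,C>0$ such that, if $k,z\geqslant1$ and $\tau=(z/n)^{1/2}+k/n\leqslant c$, then with probability at least $1-Ce^{-z}$ every solution $b$ of (3) satisfies*

$$
\rho(b)\leqslant H,\qquad T(b)^{1/2}\leqslant K^{1/2}+C(H\tau)^{1/2}.
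$$

The analogue of the regression bound of Zhou et al. (2021) would be $\rho(b)\leqslant\sigma+K$, up to remainders. That has the order needed for Corollary 1, but for small $K/\sigma$ it gives twice our bound on $r(b)^2$. We instead locate the minimizer by applying both halves of (d), a strategy due to Thrampoulidis et al. (2015) and developed for the lasso by Miolane & Montanari (2021). The use of (b) for intersections of slabs is classical (Gluskin, 1989); Bellec (2019) gives related bounds on localized widths. Step 3 supplies the growth inequality, valid for every $\Sigma$, that yields the exact constant.

*Proof.* Write $\xi=H\tau$. For a large absolute constant $A$, define the compact sets

$$
\mathcal B=\{b:\rho(b)\leqslant H\},\qquad \mathcal S=\{b\in\mathcal B:T(b)^{1/2}\geqslant K^{1/2}+A\xi^{1/2}\}.
$$

The set $\mathcal B$ is convex and contains $b^\circ$. On its boundary $T\geqslant3H/4$, whereas $K\leqslant H/2$. Hence $\mathcal S$ contains that boundary if $c$ is small enough given $A$.

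*Step* 1: *The auxiliary problem.* The matrix $n\hat\Sigma$ is Wishart with $n-2$ degrees of freedom and is independent of $\hat\delta\sim N(\delta,q\Sigma/n)$. We may therefore represent the objective in (3) as

$$
\hat F(b)=\big\|n^{-1/2}G\Sigma^{1/2}b-q^{-1/2}(1-\delta^{\mathrm T}b)\iota\big\|_2+\lambda\|b\|,
$$

where $G$ is an $(n-1)\times d$ standard normal matrix and $\iota$ is the last coordinate vector of $\mathbb R^{n-1}$. Write the Euclidean norm as a maximum over the unit ball and take $w=n^{-1/2}\Sigma^{1/2}b$. The auxiliary objective in (d) is then

$$
F_1(b)=\Big\{\big\|n^{-1/2}\|\Sigma^{1/2}b\|_2\,g-q^{-1/2}(1-\delta^{\mathrm T}b)\iota\big\|_2+n^{-1/2}h^{\mathrm T}\Sigma^{1/2}b\Big\}_++\lambda\|b\|.
$$

With probability at least $1-Ce^{-z}$, the Gram matrix of $n^{-1/2}g$ and $\iota$ is within $C\tau$ of the identity. On this event, for an absolute constant $C_1$,

$$
\sup_{\mathcal B}|F_1-F_0|\leqslant C_1\xi, \tag{S1}
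$$

where

$$
F_0(b)=\max\{\rho(b)+Q(b),\ \lambda\|b\|\},\qquad Q(b)=n^{-1/2}h^{\mathrm T}\Sigma^{1/2}b+\lambda\|b\|.
$$

*Step* 2: *Bounds for $Q$.* Let $\mathcal K=\{u:\|\Sigma^{1/2}u\|_\infty\leqslant t_k\}$. By (b) and Condition 1,

$$
\mathrm{pr}(h\in\mathcal K)\geqslant(1-e^{-t_k^2/2})^d=(1+k/d)^{-d}\geqslant e^{-k}.
$$

Write $h=h'+h''$, where $h'$ is the Euclidean projection of $h$ on $\mathcal K$. As $\mathcal K$ is closed, convex and symmetric, the map $h\mapsto h''$ is 1-Lipschitz and odd. Since $h''=0$ with probability at least $e^{-k}$, the lower tail in (a) gives $E\|h''\|_2\leqslant(2k)^{1/2}$. Also $\|\Sigma^{1/2}b^\circ\|_2\leqslant\sigma$. Thus, by (a), with probability at least $1-5e^{-z}$,

$$
\|h''\|_2^2\leqslant4(k+z),\qquad |h''^{\mathrm T}\Sigma^{1/2}b^\circ|\leqslant\sigma(2z)^{1/2},\qquad |h^{\mathrm T}\Sigma^{1/2}b^\circ|\leqslant\sigma(2z)^{1/2}.
$$

Now decompose

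$$
h^{\mathrm T}\Sigma^{1/2}b=h'^{\mathrm T}\Sigma^{1/2}b+h''^{\mathrm T}\Sigma^{1/2}(b-b^\circ)+h''^{\mathrm T}\Sigma^{1/2}b^\circ .
$$

The first term is at least $-t_k\|b\|_1\geqslant-t_k\|b\|$. On $\mathcal B$ we have $\|\Sigma^{1/2}(b-b^\circ)\|_2^2\leqslant r(b)^2\leqslant HT(b)$. Using $(k+z)/n\leqslant\tau$ and $\sigma(2z/n)^{1/2}\leqslant\xi$, we obtain

$$
Q(b)\geqslant-\xi-2\{T(b)\xi\}^{1/2}\quad(b\in\mathcal B),\qquad Q(b^\circ)\leqslant K+\xi. \tag{S2}
$$

*Step* 3: *Growth of $F_0$.* Assume (S2) and fix $b\in\mathcal S$. Write $T=T(b)$ and $\bar K=K+2\xi+2(T\xi)^{1/2}$. For $A\geqslant4$, the definition of $\mathcal S$ gives

$$
(T-\bar K)/T^{1/2}\geqslant T^{1/2}-K^{1/2}-3\xi^{1/2}\geqslant(A-3)\xi^{1/2}.
$$

Let $b_u=(1-u)b+ub^\circ\in\mathcal B$, where $0\leqslant u\leqslant1$. Then $\rho(b_u)^2=\rho(b)^2-(2u-u^2)r(b)^2$, so $\rho(b_u)\leqslant\rho(b)-(u-u^2/2)T$. By convexity of $Q$ and (S2), $Q(b_u)\leqslant Q(b)+u\bar K$. Hence

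$$
\rho(b_u)+Q(b_u)\leqslant F_0(b)-u(T-\bar K)+u^2T/2 .
$$

For the other branch of $F_0$, note that $F_0(b)\geqslant\rho(b)+Q(b)\geqslant T-\xi-2(T\xi)^{1/2}$. Therefore

$$
\lambda\|b_u\|\leqslant(1-u)F_0(b)+uK\leqslant F_0(b)-u(T-\bar K).
$$

Taking $u=(T-\bar K)/T$ gives $F_0(b_u)\leqslant F_0(b)-(T-\bar K)^2/(2T)$. Consequently,

$$
\min_{\mathcal S}F_0\geqslant\min_{\mathcal B}F_0+(A-3)^2\xi/2. \tag{S3}
$$

*Step* 4: *Comparison.* As a function of $h$, $\min_{\mathcal B}F_0$ is $Hn^{-1/2}$-Lipschitz. By (a), it is within $2\xi$ of its mean $f_0$ with probability at least $1-2e^{-z}$. Choose $A$ so that $(A-3)^2/2>2C_1+6$. By (S1) and (S3), with probability at least $1-Ce^{-z}$,

$$
\min_{\mathcal B}F_1<f_0+(C_1+3)\xi,\qquad \min_{\mathcal S}F_1>f_0+(C_1+4)\xi .
$$

Apply the second half of (d) to $\mathcal B$ and the first half to $\mathcal S$. It follows that $\min_{\mathcal S}\hat F>\min_{\mathcal B}\hat F$ with probability at least $1-Ce^{-z}$.

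On this event no global minimizer lies in $\mathcal S$. Nor can one lie outside $\mathcal B$. If it did, the segment joining it to a minimizer over $\mathcal B$ would meet the boundary of $\mathcal B$, and hence $\mathcal S$, at a point where $\hat F\leqslant\min_{\mathcal B}\hat F$ by convexity. Every solution thus belongs to $\mathcal B\setminus\mathcal S$. $\square$

### S3. *Proofs of Theorem* 1 *and Corollary* 1

*Proof of Theorem* 1. Condition 2 gives $n_y\geqslant n/c_0$. For small $c$, both $n'/n$ and $q'/q$ are therefore $1+O(v/n)$ and lie in $[1/2,2]$. Let $k'$ be the power of two in $[k,2k)$, so that $t_{k'}\leqslant t_k$. In this proof, the quantities of § S2 are defined with $(n',q',k')$ in place of $(n,q,k)$. Each event used below has probability at least $1-Ce^{-z}$. By Proposition S1,

$$
\rho(\hat b_{k'})\leqslant H,\qquad T(\hat b_{k'})^{1/2}\leqslant K^{1/2}+C(H\tau)^{1/2}. \tag{S4}
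$$

We first treat the selection step. Condition on the $J\leqslant1+\log_2n$ candidates. By (a), (c) and a union bound,

$$
|b^{\mathrm T}(\tilde\Sigma-\Sigma)b|\leqslant(\eta/3)\,b^{\mathrm T}\Sigma b,\qquad |(\tilde\delta-\delta)^{\mathrm T}b|\leqslant(\eta/3)(b^{\mathrm T}\Sigma b)^{1/2}
$$

for all $b$ in the span of $b^\circ$ and any one candidate. Here $\eta^2=C(z+\log J)/v\leqslant C\tau$, and we may assume $\eta\leqslant1/2$.

For such $b$ and real $u$, the quadratic form $b^{\mathrm T}\Sigma b+(u-\delta^{\mathrm T}b)^2/q'$ in $(u,b)$ is then approximated by its validation version with relative error at most $\eta$. Under the population form, $(1,b^\circ)$ and $(0,b-b^\circ)$ are orthogonal and have lengths $\sigma$ and $r(b)$. Every candidate therefore satisfies

$$
|\tilde\rho(b)^2-\tilde\rho(b^\circ)^2-r(b)^2|\leqslant\eta\{r(b)^2+2\sigma r(b)\}.
$$

Put $r_1=r(\hat b)$ and $r_0=r(\hat b_{k'})$. The choice of $\hat b$ gives $r_1^2-r_0^2\leqslant\eta(r_1+r_0)(r_1+r_0+2\sigma)$, whence

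$$
r_1\leqslant r_0+4\eta(r_0+\sigma)\leqslant r_0+6\eta\rho(\hat b_{k'}).
$$

If $r_1\leqslant r_0$, then $T(\hat b)\leqslant T(\hat b_{k'})$. Otherwise $T(\hat b)^{1/2}\leqslant r_1/\rho(\hat b_{k'})^{1/2}\leqslant T(\hat b_{k'})^{1/2}+6\eta H^{1/2}$. In both cases (S4) yields

$$
\rho(\hat b)\leqslant CH,\qquad T(\hat b)^{1/2}\leqslant K^{1/2}+C(H\tau)^{1/2}. \tag{S5}
$$

We next treat the cut-off. Let $x(b)=(\delta^{\mathrm T}b)_+^2/(b^{\mathrm T}\Sigma b)$, with $x(0)=0$. Minimizing $\rho$ over nonnegative multiples of $b$ shows that $\rho(b)^2\geqslant1/\{q'+x(b)\}$.

The two validation samples have equal sizes, so $\tilde\mu\sim N\{\mu,\Sigma/(2v)\}$ is independent of $\hat b$. If $x(\hat b)>0$, then $R_n$ equals the left side of Lemma S1, with $u=x(\hat b)^{1/2}/2$ and shift $\hat b^{\mathrm T}(\tilde\mu-\mu)/(\hat b^{\mathrm T}\Sigma\hat b)^{1/2}$. The squared shift is at most $z/v\leqslant\tau$ with probability at least $1-2e^{-z}$. Thus $D_n\geqslant(1-\tau)x(\hat b)$, which is also true if $x(\hat b)=0$. It follows that

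$$
(q'+D_n)^{-1/2}\leqslant(1+\tau)\rho(\hat b).
$$

The function $u\mapsto u-\sigma^2/u$ is increasing, and its derivative is at most two on $[\sigma,\infty)$. Applying it to both sides gives

$$
\frac{\Delta-D_n}{(q'+\Delta)(q'+D_n)^{1/2}}\leqslant T(\hat b)+2\tau\rho(\hat b).
$$

Finally, $(q'+\Delta)K\leqslant(1+Cv/n)\kappa_k$ and $(q'+\Delta)H\leqslant C(\Delta^{1/2}+\kappa_k)$. Together with (S5) and $q'/q=1+O(v/n)$, these prove the theorem. $\square$

*Proof of Corollary* 1. Take $k=1$. Since $\Delta^{1/2}\leqslant\|\beta^*\|$, Theorem 1 gives $\Lambda(D_n)\leqslant C\|\beta^*\|\{(z+\log d)/n\}^{1/2}$. Also $\Delta-D_n\leqslant C\Delta^{1/2}\Lambda(D_n)$. By (2), $\log(R_n/R_d^*)\leqslant C(\Delta-D_n)$ when $D_n>0$. When $D_n=0$ there is an additional term of at most $\log2\leqslant c_0\Delta$, so the same bound holds. $\square$

### S4. *The lower bound*

**Proposition S2.** *Assume Conditions 2–4. Let $a$ be bounded away from zero, let $\gamma=\Delta-a\geqslant n^{-1/2}$, and suppose that $\Lambda(a)\leqslant(1-\epsilon)\kappa$ for a fixed $\epsilon\in(0,1)$. Put $\gamma_1=\min(\gamma,1)$ and $R_a=\Phi(-a^{1/2}/2)$. For large $n$ there is a finitely supported prior on $\Theta$ such that, for every fixed $\epsilon'>0$, the prior average of*

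$$
\mathrm{pr}\{R_n<(1-\epsilon'\gamma_1)R_a\}
$$

*tends to zero uniformly over classifiers. If $M\geqslant2$ and $a\geqslant\min(q,\Delta/2)$, the prior can be supported on $\Theta_a$. If in addition $\alpha=0$, it can be chosen so that a fixed rule using one variable has error $R_a$ throughout its support.*

We place one spike in each of several blocks, just below the level at which it could be located. This device comes from the normal means problem (Donoho & Johnstone, 1994; Johnstone, 2019, Ch. 8). Here the spikes enter the covariance matrix as well as the means, which produces the factor $q+a$.

*Proof.* All statements are for sufficiently large $n$.

*Step* 1: *Parameters.* We have $\gamma\leqslant\kappa(q+a)^{1/2}\leqslant C\{\Delta(q+a)\}^{1/2}$. Since $\Delta=a+\gamma$, this implies $\Delta\leqslant C(q+a)$. Hence $\vartheta=\gamma/(q+a)$ is bounded. Also $\gamma\leqslant C\kappa\Delta^{1/2}$. Set

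$$
s=\Big\lceil\frac{n\vartheta}{(1-\epsilon)t^2}\Big\rceil,\qquad \theta_0=(\vartheta/s)^{1/2},\qquad B=\lfloor(p-1)/s\rfloor .
$$

Using $\vartheta\gamma=\Lambda(a)^2$, $\Lambda(a)\leqslant(1-\epsilon)\kappa$ and $t^2/n=\kappa^2/L^2\to0$, we find

$$
\theta_0^2\leqslant(1-\epsilon)t^2/n\to0,\qquad s\gamma\leqslant(1-\epsilon)L^2+\Delta,\qquad s\leqslant1+Ck_n/t\leqslant k_n. \tag{S6}
$$

Since $p/k_n=(e^{t^2/2}-1)/M$, Condition 4 gives $\log B\geqslant\{1-o(1)\}t^2/2$.

Take $s$ disjoint blocks of size $B$ in $\{1,\ldots,p-1\}$. Under the prior, $\theta\in\mathbb R^{p-1}$ equals $\theta_0$ at one uniformly chosen position in each block, independently across blocks, and is zero elsewhere. Then $\|\theta\|_2^2=\vartheta$.

*Step* 2: *A model with $p$ variables.* Define

$$
e_0(u)=\frac{n/n_0+a/2-a^{1/2}u}{(q+a)^{1/2}},\qquad e_1(u)=\frac{-n/n_1-a/2-a^{1/2}u}{(q+a)^{1/2}} .
$$

As $n/n_0+n/n_1=q$, we have $e_0-e_1=(q+a)^{1/2}$. In class $y$, generate $V=(W,U)\in\mathbb R^p$ by

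$$
U\sim N\{(1/2-y)a^{1/2},1\},\qquad W\mid U\sim N\{e_y(U)\theta,I\}.
$$

The two classes are normal with a common covariance matrix, and all variances are at most $1+\theta_0^2$. Expanding the log-likelihood ratio shows that the Bayes direction is

$$
\beta_W=(q+a)^{1/2}\theta,\qquad \beta_U=a^{1/2}(1+\vartheta).
$$

The mean differences of $W$ and $U$ are $q(q+a)^{-1/2}\theta$ and $a^{1/2}$. The distance is therefore $q\vartheta+a(1+\vartheta)=\Delta$, and $\|\beta_W\|_1=(s\gamma)^{1/2}$. The diagonal entry of the precision matrix for $U$ is $\Omega_U=1+a\vartheta/(q+a)$.

*Step* 3: *Embedding in $\Theta$.* For $M\geqslant2$, let $\zeta_1,\ldots,\zeta_p\in\mathbb R^M$ be independent of each other and of $(V,Y)$, with

$$
\zeta_j\sim N\{0,\ \nu_j(MI-11^{\mathrm T})/(M-1)\}.
$$

The entries of $\zeta_j$ have variance $\nu_j$ and sum to zero. Take $\nu_j=\nu'\in(0,1/n]$ for $j<p$, and $\nu_p=\nu>0$ with $\nu=O(1)$. For $M=1$, take $\zeta_j=0$ and $\nu_j=0$. Put

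$$
X_{j_m}=(V_j+\zeta_{jm})/\varsigma_j,\qquad \varsigma_j^2=1+\theta_0^2+\nu_j .
$$

The covariance matrix of $X$ is positive definite and satisfies Condition 1. Observing $X$ is equivalent to observing $V$ and noise whose law is free of $Y$ and $\theta$. So the distance is still $\Delta$, and $\beta^*_{j_m}=\varsigma_j\beta_{V,j}/M$, where $\beta_V=(\beta_W,\beta_U)$. This vector is constant within groups. By (S6) and $\Delta=o(L^2)$,

$$
\|\beta^*\|=\|\beta^*\|_1=\{1+o(1)\}(s\gamma)^{1/2}+O(\Delta^{1/2})\leqslant L .
$$

The model thus belongs to $\Theta$.

Now suppose that $M\geqslant2$ and $a\geqslant\min(q,\Delta/2)$. Every type has the same distance $f(\nu',\nu)$, which is continuous on $[0,\infty)^2$ and, by symmetry, does not depend on $\theta$. The Sherman–Morrison formula gives

$$
f(0,\nu)=\Delta-\frac{\nu\beta_U^2}{1+\nu\Omega_U}.
$$

This is strictly decreasing in $\nu$. It equals $a$ at $\nu_0$, where

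$$
\frac1{\nu_0}=\frac{\beta_U^2}{\gamma}-\Omega_U=\frac a\gamma+\frac{a-q}{a+q}.
$$

If $a\geqslant q$, the right side is at least $a/\gamma\geqslant c$. If $a\geqslant\Delta/2$, it is at least $2a/(a+q)\geqslant c$. So $0<\nu_0=O(1)$. For sufficiently small $\nu'$, the intermediate value theorem gives $\nu\in(\nu_0/2,2\nu_0)$ with $f(\nu',\nu)=a$. The model then belongs to $\Theta_a$.

When $\alpha=0$ we may use a simpler embedding. Place $U$ in type 1 and $W/(1+\theta_0^2)^{1/2}$ in type 2, and fill all other positions with independent standard normal variables. The norm bound holds as before. Type 1 has distance $a$, type 2 has distance $\lim_{\nu\to\infty}f(0,\nu)<a$, and the sign of $U$ has error $R_a=R_p^*$.

In either embedding, a classifier based on $X$ is a randomized classifier based on $V$. It remains to bound the error of such a classifier.

*Step* 4: *The posterior is diffuse.* Let $e$ be the vector with entries $e_{Y_i}(U_i)$ over the training sample. Its law is free of $\theta$, and direct calculation gives $E\|e\|_2^2=n$ and $\mathrm{var}(\|e\|_2^2)\leqslant2n$. By (S6), $\theta_0\|e\|_2\leqslant(1-\epsilon/3)t$ with probability tending to one. Condition on values of the $U_i$ for which this holds.

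The statistic $Z=\sum_ie_{Y_i}(U_i)W_i/\|e\|_2\sim N(\|e\|_2\theta,I)$ is sufficient. The posterior $\Pi$ is a product over blocks, with weights within a block proportional to $\exp(\theta_0\|e\|_2Z_j)$. Let $P_l$ be the sum of the squared weights in block $l$. Its expectation equals the expected weight of the true position.

Put $u_1=(1-\epsilon/6)t$. If $Z_j\leqslant u_1$ at the true position, the weight of that position is at most $1/(1+N)$, where $N$ counts the other positions in the block with $Z_j>u_1$. Since $N$ is binomial with parameters $B-1$ and $\Phi(-u_1)$,

$$
EP_l\leqslant\Phi(-\epsilon t/6)+\frac1{B\Phi(-u_1)}\leqslant e^{-4c_2t^2}
$$

for some $c_2=c_2(\epsilon)>0$. The last inequality uses $\log B\geqslant\{1-o(1)\}t^2/2$. By Markov's inequality, with probability tending to one,

$$
\sum_{l=1}^sP_l\leqslant se^{-3c_2t^2}. \tag{S7}
$$

*Step* 5: *The law of a new observation.* Fix training data satisfying (S7), together with any randomization used in training. Let $\mathcal T$ be the set of $\theta$ at which the resulting rule has error below $(1-\epsilon'\gamma_1)R_a$. It suffices to show that $\Pi(\mathcal T)<e^{-c_2t^2/2}$. Suppose the contrary.

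Under $\Pi(\cdot\mid\mathcal T)$, the density of a new $W$ given $Y=y$ and $U=u$, relative to $N(0,I)$, is

$$
\ell_y=\ell_y(u,w)=\int\exp\{e_y(u)\theta^{\mathrm T}w-e_y(u)^2\vartheta/2\}\,\Pi(\mathrm d\theta\mid\mathcal T).
$$

Let $E_0$ denote expectation over $w\sim N(0,I)$. Then $E_0(\ell_y-1)^2$ is the mean of $\exp\{e_y(u)^2\theta^{\mathrm T}\theta'\}-1$ over two independent draws from $\Pi(\cdot\mid\mathcal T)$. This integrand is nonnegative for all pairs in the support of $\Pi$. We may therefore remove the conditioning at the cost of a factor $\Pi(\mathcal T)^{-2}$, which gives

$$
E_0(\ell_y-1)^2\leqslant e^{c_2t^2}\Big(\exp\Big[\big\{e^{e_y(u)^2\theta_0^2}-1\big\}\sum_lP_l\Big]-1\Big).
$$

Let $|u|\leqslant u_0=(2\log n)^{1/2}$. Then $e_y(u)^2\leqslant2(q+a)+4\log n$, so $e_y(u)^2\theta_0^2=o(t^2)$ by (S6) and $\Delta=o(n)$. By (S7), the inequality $e^x-1\leqslant xe^x$ and the identity $s\theta_0^2=\gamma/(q+a)$, the expression in square brackets is at most

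$$
C\gamma(\log n)e^{-3c_2t^2+o(t^2)}\leqslant\gamma_1e^{-3c_2t^2+o(t^2)} .
$$

Here we used $\gamma\leqslant\gamma_1(1+C\kappa\Delta^{1/2})$ and Condition 4. Consequently,

$$
E_0(\ell_y-1)^2\leqslant\eta^2,\qquad \eta^2=\gamma_1e^{-c_2t^2}\qquad(|u|\leqslant u_0;\ y=0,1). \tag{S8}
$$

*Step* 6: *The average error.* Let $p_y$ be the density of $U$ in class $y$. Averaged over $\Pi(\cdot\mid\mathcal T)$, the error of any randomized rule is at least

$$
\frac12\int E_0\min(p_0\ell_0,\ p_1\ell_1)\,\mathrm du .
$$

Since $p_0/p_1=\exp(a^{1/2}u)$ and $E_0\ell_1=1$, the integral over $u>0$ equals

$$
R_a-\int_0^\infty p_1(u)\,I(u)\,\mathrm du,\qquad I(u)=E_0\{\ell_1-\exp(a^{1/2}u)\ell_0\}_+\leqslant1 .
$$

The range $u>u_0$ contributes at most $\Phi(-a^{1/2}/2-u_0)\leqslant R_a/n$ to the subtracted term.

For $0<u\leqslant u_0$, put $x=\min(a^{1/2}u,1)$ and $\Gamma=(\ell_1-1)-(1+x)(\ell_0-1)$. Then $I(u)\leqslant E_0(\Gamma-x)_+$, and $E_0\Gamma^2\leqslant9\eta^2$ by (S8). As $(\Gamma-x)_+\leqslant\min\{|\Gamma|,\Gamma^2/(4x)\}$, we get

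$$
I(u)\leqslant3\min(\eta,\ \eta^2/x).
$$

For $u>0$ we also have $p_1(u)\leqslant\phi(a^{1/2}/2)\leqslant Ca^{1/2}R_a$, because $a$ is bounded away from zero. Splitting the integral at $u=a^{-1/2}$ now gives

$$
\int_0^\infty p_1(u)I(u)\,\mathrm du\leqslant R_a\big[n^{-1}+C\eta^2\{1+\log(1/\eta)\}\big]=o(\gamma_1)R_a .
$$

The last equality uses $\gamma_1\geqslant n^{-1/2}$ and $\log\log n=o(t^2)$.

The range $u<0$ is handled by exchanging the classes. The average error over $\mathcal T$ is therefore at least $\{1-o(\gamma_1)\}R_a$, with a remainder that does not depend on the classifier. This contradicts the definition of $\mathcal T$. $\square$

### S5. *Proofs of Theorem* 2, *Corollary* 2 *and Theorem* 3

Condition 3 gives $t^2/n\to0$, $k_n\to\infty$ and $k_n/n=\kappa/(t\Delta^{1/2})\to0$. Hence $\log d\leqslant t^2/2+\log k_n=o(n)$ and $v/n\to0$. Apply Theorem 1 with $k=k_n$ and $z=\min(t,\log n)$. Then $\kappa_k\leqslant\kappa$, $\tau\to0$ and $\Delta^{1/2}\tau\leqslant\kappa(t^{-1/2}+t^{-1})$. Thus, uniformly over $\Theta$ and with probability tending to one, Algorithm 1 satisfies

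$$
\Lambda(D_n)\leqslant\{1+o(1)\}\kappa. \tag{S9}
$$

*Proof of Theorem* 2. For (i), there is nothing to prove if $D_n\geqslant x_n$. Otherwise $x_n>0$, and (S9) gives

$$
\Delta-D_n\leqslant\{1+o(1)\}\kappa(q+x_n)^{1/2}=\{1+o(1)\}(\Delta-x_n).
$$

For (ii), take $\gamma=(1-\epsilon/2)(\Delta-x_n)$ and $a=\Delta-\gamma$. Then $a\geqslant\max(x_n,\epsilon\Delta/2)$ and $\Lambda(a)\leqslant(1-\epsilon/2)\kappa$. Also $\gamma\geqslant\min(\Delta/2,\kappa)\geqslant n^{-1/2}$ for large $n$.

Apply Proposition S2 with $\epsilon/2$ in place of $\epsilon$ and with $\epsilon'=\epsilon/32$. With prior-averaged probability tending to one, $R_n\geqslant(1-\epsilon'\gamma_1)R_a$. On this event (2) gives $D_n-a\leqslant-8\log(1-\epsilon'\gamma_1)\leqslant\epsilon\gamma/2$. Therefore

$$
\Delta-D_n\geqslant(1-\epsilon/2)\gamma\geqslant(1-\epsilon)(\Delta-x_n).\qquad\square
$$

*Proof of Corollary* 2. We always have $\Delta-x_n\leqslant\kappa(q+\Delta)^{1/2}$. Considering the cases $x_n\leqslant\Delta/2$ and $x_n>\Delta/2$ separately, and using $\kappa=O(\Delta^{1/2})$, gives $\Delta-x_n\geqslant c\kappa\Delta^{1/2}$. The first assertion now follows from Theorem 2 and (2).

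If $\kappa\Delta^{1/2}\to0$, then $\Delta-x_n\sim\kappa(q+\Delta)^{1/2}\to0$. The derivative of $-\log\Phi(-x^{1/2}/2)$ is $\phi(x^{1/2}/2)/\{4x^{1/2}\Phi(-x^{1/2}/2)\}$. On $[1/(2c_0),\infty)$ it is uniformly continuous and at least $1/8$. The second assertion follows from Theorem 2 and the mean value theorem. $\square$

*Proof of Theorem* 3. For (i), the hypothesis and (S9) give $\Lambda(D_n)\leqslant(1-c_3)\Lambda(a)$ for a constant $c_3\in(0,1)$, with probability tending to one. Then $u=D_n-a$ is positive, and

$$
1-\frac u{\Delta-a}\leqslant(1-c_3)\Big(1+\frac u{q+a}\Big)^{1/2}\leqslant1-c_3+\frac u{q+a}.
$$

Hence $u\geqslant(c_3/2)\min(c_1,4)$. By (2), $R_n/R_p^*\leqslant e^{-u/8}$, which proves (i).

Under the hypotheses of (ii), Proposition S2 applies with a prior supported on $\Theta_a$, where $R_a=R_p^*$. Since $\gamma_1\leqslant1$, it gives both assertions of (ii). $\square$
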